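# An SQP BFGS Algorithm That Needs No Merit Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the BFGS successive quadratic programming (SQP) method for nonconvex problems with equality and inequality constraints can be globalized without a merit function, filter or line search. Our algorithm shortens the SQP step to meet a bound prescribed in advance, accepts every step, and never evaluates the objective. It uses a safeguarded form of the structured augmented Lagrangian update studied by Byrd, Tapia and Zhang. We assume that the iterates stay in a compact set on which the linearized constraints are regular, and we give conditions that guarantee this. Nothing is assumed about the generated matrices or multipliers.

For a problem-independent schedule of bounds and any positive definite initial matrix, the constraint violation tends to zero and the objective values converge. For each $\gamma>0$, the optimality error is at most $k^{-1/2+\gamma}$ outside a set of iterations of density zero. If some limit point is a minimizer satisfying linear independence and strong second order sufficiency, then the iterates and the QP multipliers converge R-superlinearly, and only finitely many steps are shortened. Strict complementarity is not needed. When such a minimizer is the only KKT point in the compact set, a sufficiently small constant bound, independent of the initial matrix, also gives R-superlinear convergence.

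**Keywords:** BFGS secant method, SQP methods, merit function, global convergence, superlinear convergence.

**Abbreviated Title:** SQP BFGS Without a Merit Function.

## 1 Introduction

We consider the nonlinear program

$$
\text{minimize } f(x)\quad\text{subject to}\quad h_i(x)=0\ (i\in E),\qquad h_i(x)\le 0\ (i\in I), \tag{1.1}
$$

where $x\in\mathbf R^n$, and its Lagrangian $\ell(x,\lambda)=f(x)+\lambda^Th(x)$. We write $g=\nabla f$, and $A$ is the matrix with columns $\nabla h_i$. An index set used as a subscript selects components of $h$ and columns of $A$. The subscript $k$ denotes evaluation at $x_k$. Norms are Euclidean. The constraint violation is

$$
v(x)=\sum_{i\in E}|h_i(x)|+\sum_{i\in I}\max\{h_i(x),0\}.
$$

Given $x_k$ and a symmetric positive definite matrix $B_k$, an SQP method computes the solution $d_k$ and a multiplier $\lambda^{QP}_{k+1}$ of

$$
\begin{array}{ll}
\text{minimize}& g_k^Td+\tfrac12d^TB_kd\\
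\text{subject to}& (h_k+A_k^Td)_E=0,\qquad (h_k+A_k^Td)_I\le0 .
\end{array} \tag{1.2}
$$

It then sets $x_{k+1}=x_k+\tau_kd_k$. Our subject is the choice of the step-length $\tau_k$ when $B_k$ comes from the BFGS update. The following assumptions are in force throughout.

**Assumptions**

**A1** The functions $f$ and $h_i$ have locally Lipschitz second derivatives on $\mathbf R^n$.

**A2** The set $X\subset\mathbf R^n$ is compact. At each $x\in X$ the matrix $A_E(x)$ has full column rank, and some $p$ satisfies $(h(x)+A(x)^Tp)_E=0$ and $(h(x)+A(x)^Tp)_I<0$.

At a feasible point, A2 is the Mangasarian–Fromovitz condition. We call a Karush–Kuhn–Tucker (KKT) point $x_*$ with multiplier $\lambda_*$ a *regular minimizer* if the gradients of the active constraints are linearly independent and

$$
p^T\nabla_x^2\ell(x_*,\lambda_*)p>0\quad\text{whenever } p\ne0,\ A_S(x_*)^Tp=0, \tag{1.3}
$$

where $S=E\cup\{i\in I:\lambda_*^{(i)}>0\}$. Such a point is a strict local minimizer.

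Since the work of Han [14] and Powell [20], $\tau_k$ has usually been chosen to decrease a merit function. This causes three familiar difficulties. The penalty weights must dominate the QP multipliers, and rules that let the weights decrease can cycle [6]. The merit function may reject full steps arbitrarily near a solution [18]. Finally, the usual proofs assume bounds on $B_k$ that the update is not known to provide. The watchdog technique [7], filters [10] and funnels [13] address the first two difficulties with other acceptance tests.

For the third difficulty, Byrd and Nocedal [4] analyze line search reduced Hessian methods without assuming bounded matrices, and Liu and Li [17] treat a cautious variant on nonconvex problems. Both papers concern equality constraints. Jin and Yu [15] obtain explicit global rates for a line search BFGS method on convex problems with linear equality constraints.

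Our starting point is the paper of Byrd, Tapia and Zhang [5] on SALSA, an algorithm for equality constraints built on Tapia's structured augmented Lagrangian update [22]. They strengthen an argument of Powell [19] to prove R-superlinear convergence with no bounds on $B_k$. Their theorem assumes that the iterates converge, that the multipliers converge, and that unit steps are eventually taken. They leave global convergence open because of the difficulties with merit functions.

Their theorem suggests a way around these difficulties. If convergence alone forces a superlinear rate, then a globalization need not supply descent or a linear rate. It only has to produce convergence and then become inactive. A bound on the length of the step that shrinks slowly with $k$ is a natural candidate, because superlinearly decreasing steps eventually satisfy it.

Prescribed steps go back to subgradient methods [21]. The closest precedent for our global analysis is the work of Facchinei, Kungurtsev, Lampariello and Scutari [9], in which a penalty function appears only in the proofs. Their subproblems are uniformly strongly convex, and their diminishing step-lengths exclude a superlinear rate. The SQP method of [2] avoids line searches but keeps a merit parameter and assumes bounded matrices. Gratton and Toint [23], and Bellavia, Gratton, Morini and Toint [1], give first order methods that use no objective values. Without constraints, BFGS has been analyzed with diminishing step-lengths [8] and, for convex functions, with step-lengths computed from curvature information [11, 24].

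We prove that a prescribed bound is all the globalization that a suitably safeguarded BFGS SQP method needs. The main result is Theorem 5.1. For runs that stay in $X$, it gives global convergence at nearly the $k^{-1/2}$ rate known for first order methods [23]. If a limit point is a regular minimizer, it also gives R-superlinear convergence, and the three hypotheses of [5] listed above become conclusions. To our knowledge, no quasi-Newton method for nonlinear constraints was previously known to be globally and superlinearly convergent without a test for accepting steps.

The main obstacle is that, with unbounded $B_k$, the direction $d_k$ need not be a descent direction for any fixed penalty function. We show that the harm done by such steps is paid for by the improvement they cause in $B_k$.

Section 2 describes the algorithm, and Section 3 collects estimates for one iteration. Section 4 treats the rate of convergence and Section 5 global convergence. Section 6 contains concluding remarks.

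## 2 Development of the Algorithm

### 2.1 The Step-Length

Given a bound $\Delta_k>0$, we take

$$
\tau_k=\min\left\{1,\ \frac{\Delta_k}{\|d_k\|},\ \frac{\Delta_k}{\|d_k\|^2}\right\},\qquad s_k=\tau_kd_k. \tag{2.1}
$$

Consequently

$$
\|s_k\|\le\Delta_k,\qquad \|s_k\|^2\le\tau_k\Delta_k. \tag{2.2}
$$

The second inequality keeps linearization errors in the constraints from accumulating. If $\|d_k\|\le1$, the last entry of (2.1) plays no role. In that case $\tau_k=1$ when $\|d_k\|\le\Delta_k$, and $\|s_k\|=\Delta_k$ otherwise.

### 2.2 The Update

As in [5], we add a multiple of $\hat A\hat A^Ts_k$ to the change in the gradient of the Lagrangian, with $s_k$ as a back-up direction. Here $\hat A$ is a weighted matrix of constraint gradients. We weight each inequality by its multiplier estimate, so no active set has to be chosen.

There are two additional safeguards. Both use

$$
\omega_k=\|d_k\|+\|B_kd_k\|.
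$$

The QP multiplier is scaled down when $\omega_k$ is large. The curvature $y_k^Ts_k/\|s_k\|^2$ is kept above a floor that vanishes at a solution, an idea due to Li and Fukushima [16] in the unconstrained case.

### 2.3 Algorithm Description

**Algorithm 2.1**

**Step 0** Choose $\nu\in(0,1]$, $\Gamma>0$, sequences $\Delta_k>0$ and $\epsilon_k\ge0$, a point $x_0$, and a symmetric positive definite $B_0$. Set $k=0$.

**Step 1** Solve (1.2). If $d_k=0$, stop.

**Step 2** Set $x_{k+1}=x_k+s_k$, with $s_k$ given by (2.1).

**Step 3** Set $\lambda_{k+1}=\min\{1,\Gamma/\omega_k\}\lambda^{QP}_{k+1}$ and
$$
y_k^\ell=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1}).
$$
Let $\hat A_k$ have columns $\nabla h_i(x_k)$ for $i\in E$ and $\lambda_{k+1}^{(i)}\nabla h_i(x_k)$ for $i\in I$.

**Step 4** Set $m_k=\nu\min\{1,\omega_k+\epsilon_k\}$. Let $u_k=\hat A_k\hat A_k^Ts_k$ if $\|\hat A_k^Ts_k\|\ge m_k\|s_k\|$, and $u_k=s_k$ otherwise. Set $y_k=y_k^\ell+\rho_ku_k$, where $\rho_k\ge0$ is determined by
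$$
y_k^Ts_k=\max\left\{|s_k^Ty_k^\ell|,\ \nu\|\hat A_k^Ts_k\|^2,\ m_k\|s_k\|^2\right\}. \tag{2.3}
$$

**Step 5** Set
$$
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},
$$
increase $k$ by one, and return to Step 1.

By (2.3), every $B_k$ is positive definite. An iteration costs one quadratic program and one evaluation of $g$, $h$ and $A$. The algorithm stops exactly when $x_k$ is a KKT point, so all results below concern infinite runs.

We study the *standard schedule*

$$
\Delta_k=\frac{\bar\Delta}{\sqrt{k+3}\,\log(k+3)},\qquad \epsilon_k=(\log(k+3))^{-1/6}, \tag{2.4}
$$

where $\bar\Delta>0$, and the *constant schedule* $\Delta_k=\Delta$, $\epsilon_k=0$. Both satisfy

$$
\Delta_{k+1}\le\Delta_k,\qquad \frac1{\Delta_{k+1}}-\frac1{\Delta_k}\to0,\qquad\epsilon_k\to0. \tag{2.5}
$$

## 3 Estimates for a Single Iteration

The letters $C$ and $c$ denote positive constants that may change from line to line. Unless we say otherwise, they do not depend on $k$, $x_0$, $B_0$ or the schedule. Within proofs we often drop the subscript $k$ and write $+$ for $k+1$. Define

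$$
q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2},\qquad \beta_k=\frac{\|B_ks_k\|}{\|s_k\|},\qquad \chi_k=\frac{\beta_k^2}{q_k}.
$$

Then $q_k\le\beta_k\le\chi_k$ and $\omega_k=(1+\beta_k)\|d_k\|$. We measure the error in the KKT conditions by

$$
\mathcal E_k=\|\nabla_x\ell(x_k,\lambda^{QP}_{k+1})\|+v_k+\sum_{i\in I}\left|(\lambda^{QP}_{k+1})^{(i)}h_i(x_k)\right|.
$$

**Lemma 3.1** *If $x_k\in X$, then (1.2) has a unique solution, and*

$$
\|\lambda^{QP}_{k+1}\|\le C(1+\omega_k),\qquad v_k\le C\|d_k\|,\qquad \mathcal E_k\le C\omega_k(1+\omega_k), \tag{3.1}
$$

$$
g_k^Td_k\le-\tfrac12q_k\|d_k\|^2+C_0v_k(1+v_k\chi_k) \tag{3.2}
$$

*for a constant $C_0$. If $X'\subset X$ is compact and contains no KKT point, then $\omega_k$ is bounded below by a positive constant for $x_k\in X'$.*

**Proof:** A vector $p$ that satisfies A2 at $x$ can be corrected, continuously in the base point, to satisfy the linearized equalities at nearby points. By compactness we may therefore assume $\|p\|\le C$ and $(h+A^Tp)_i\le-c_0$ for $i\in I$, with $c_0>0$ independent of $x\in X$.

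Let $z_0$ be the least norm solution of the linearized equalities. Then $\|z_0\|\le Cv$, and $(h+A^Tz_0)_i\le C'v$ for $i\in I$. Put $\theta=C'v/(c_0+C'v)$. The vector $z=(1-\theta)z_0+\theta p$ is feasible for (1.2), and $\|z\|\le Cv$. Hence (1.2) has a unique solution $d$, and $(g+Bd)^T(d-z)\le0$. This gives

$$
g^Td\le-q\|d\|^2+Cv+Cv\beta\|d\|.
$$

The last term is at most $\frac12q\|d\|^2+Cv^2\chi$, which proves (3.2).

The multiplier $\lambda=\lambda^{QP}_+$ satisfies $g+Bd+A\lambda=0$, $\lambda_I\ge0$ and $\lambda^{(i)}(h+A^Td)_i=0$ for all $i$. Therefore

$$
c_0\sum_{i\in I}\lambda^{(i)}\le-\lambda^T(h+A^Tp)=-(g+Bd)^T(d-p)\le C(1+\omega),
$$

where we used $d^TBd\ge0$. The full rank of $A_E$ then gives the same bound for $\lambda_E$. The rest of (3.1) follows from the feasibility of $d$, from $\nabla_x\ell(x,\lambda)=-Bd$, and from $\lambda^{(i)}h_i=-\lambda^{(i)}\nabla h_i^Td$.

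Finally, suppose $\omega\to0$ along some sequence of points of $X'$ and positive definite matrices. By (3.1) the multipliers are bounded and the KKT errors tend to zero. Passing to a subsequence produces a KKT point in $X'$. □

Let $L>0$ bound $\frac12\sum_i\|\nabla^2h_i\|$ at all points within distance one of the convex hull of $X$. The violation of the linearized constraints is convex and vanishes at $d_k$. Thus, if $x_k\in X$ and either $x_{k+1}\in X$ or $\Delta_k\le1$,

$$
v_{k+1}\le(1-\tau_k)v_k+L\|s_k\|^2\le(1-\tau_k)v_k+\tau_kL\Delta_k. \tag{3.3}
$$

Our theorems concern runs that stay in $X$. In the following two cases this is automatic.

**Lemma 3.2** *Let $x_0\in X$ and let $\Delta_k$ be nonincreasing. All iterates lie in $X$ if either*

*(a) $X$ is the polyhedron defined by some of the linear constraints of (1.1), or*

*(b) $X=\{x:v(x)\le\bar v\}$ and $\Delta_0\le\min\{1,\bar v/L\}$.*

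**Proof:** Suppose $x_k\in X$. In case (a), $x_k+d_k\in X$, and $X$ is convex. In case (b), (3.3) gives $v_{k+1}\le\bar v$. □

From now on the iterates are taken to lie in $X$. To study the update we use the function of Byrd and Nocedal [3]. For a fixed symmetric positive definite matrix $H$, on which the constants may depend, let

$$
\psi(B)=\operatorname{trace}(H^{-1}B)-\log\det(H^{-1}B)-n\ \ge0.
$$

For $w^Ts>0$ let

$$
\eta(s,w)=\frac{w^TH^{-1}w}{w^Ts}-\log\frac{w^Ts}{s^THs}-1,
$$

and put $\eta_k=\eta(s_k,B_ks_k)$ and $\zeta_k=\eta(s_k,y_k)$. Taking traces in Step 5 and using $\det B_{k+1}=(y_k^Ts_k/s_k^TB_ks_k)\det B_k$, we obtain

$$
\psi(B_{k+1})=\psi(B_k)-\eta_k+\zeta_k. \tag{3.4}
$$

So $\eta_k$ measures the error of $B_k$ along the step, which the update removes, and $\zeta_k$ measures the error that $y_k$ introduces.

**Lemma 3.3** *We have $\eta(s,w)\ge0$. Along any sequence of pairs, $\eta(s,w)\to0$ if and only if $\|w-Hs\|/\|s\|\to0$. Moreover,*

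$$
\chi_k\le C(1+\eta_k),\qquad 1/q_k\le C\exp(\eta_k),\qquad \zeta_k\le Cm_k^{-3}. \tag{3.5}
$$

**Proof:** Let $\tilde q=w^Ts/s^THs$ and $\tilde\chi=w^TH^{-1}w/w^Ts$. The Cauchy–Schwarz inequality gives $\tilde\chi\ge\tilde q$. The first two assertions follow from

$$
\eta=(\tilde\chi-\tilde q)+(\tilde q-1-\log\tilde q),\qquad
\frac{\|H^{-1/2}(w-Hs)\|^2}{s^THs}=\tilde q(\tilde\chi-\tilde q)+(\tilde q-1)^2.
$$

Also $\eta\ge\tilde\chi-\log\tilde\chi-1\ge\tilde\chi/2-1$ and $\eta\ge-\log\tilde q-1$. These give the first two bounds in (3.5).

By (3.1) and Step 3, $\|\lambda_+\|\le C$. Hence $\|\hat A\|\le C$, $\|y^\ell\|\le C\|s\|$ and $y^Ts\le C\|s\|^2$. It follows that

$$
\|y\|\le C\|s\|\ \text{ if }u=s,\qquad \|y\|\le C\|s\|+\frac{C\|s\|^2}{\|\hat A^Ts\|}\ \text{ if }u=\hat A\hat A^Ts. \tag{3.6}
$$

In both cases $\|y\|\le C\|s\|/m$. Since $y^Ts\ge m\|s\|^2$, the bound on $\zeta$ follows. □

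## 4 Convergence Rate

Throughout this section $x_*\in X$ is a regular minimizer and $e_k=x_k-x_*$. We shall prove the following result, in which convergence is not assumed.

**Theorem 4.1** *There is a radius $\bar\epsilon>0$, independent of $B_0$ and of the schedule, with the following property. Suppose that the schedule satisfies (2.5), that the iterates of Algorithm 2.1 lie in $X$, and that $\|e_k\|\le\bar\epsilon$ for all large $k$. Then $x_k\to x_*$ and $\lambda_k^{QP}\to\lambda_*$ R-superlinearly. For all large $k$ we have $\tau_k=1$, $\lambda_{k+1}=\lambda_{k+1}^{QP}$ and $y_k=y_k^\ell+\rho_k\hat A_k\hat A_k^Ts_k$, and the last entry in (2.3) is inactive.*

For equality constraints, the method thus ends as a full step SALSA iteration with QP multipliers.

We need three lemmas. Let $G=\nabla_x^2\ell(x_*,\lambda_*)$. By (1.3) we can fix $\hat\rho\ge0$ so that

$$
H=G+\hat\rho A_S(x_*)A_S(x_*)^T
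$$

is positive definite. We use this $H$ in $\psi$ and $\eta$. We also define

$$
N(x)=\|h_S(x)\|,\qquad r(x)=\|x-x_*\|+N(x)^{2/3},\qquad t_k=\frac{\|A_S(x_k)^Ts_k\|}{\|s_k\|}.
$$

Since the run is infinite, $x_k\ne x_*$ and $r_k>0$.

**Lemma 4.1** *For every sufficiently small $\hat\omega\in(0,1]$ the following holds. If $\|e_k\|\le\hat\omega$, then*

$$
\omega_k\le C\exp(3\eta_k)\|e_k\|. \tag{4.1}
$$

*If also $\omega_k\le\hat\omega$, then $\lambda_{k+1}=\lambda^{QP}_{k+1}$ and*

$$
\|\lambda_{k+1}-\lambda_*\|\le C(\|e_k\|+\omega_k), \tag{4.2}
$$

$$
N_k=t_k\|d_k\|,\qquad N_{k+1}\le(1-\tau_k)N_k+C\|s_k\|^2, \tag{4.3}
$$

$$
\|e_k+d_k\|\le C\left(\|(B_k-H)d_k\|+\|e_k\|^2\right). \tag{4.4}
$$

**Proof:** A constraint that is active at $x_*$ satisfies $h_i(x)-\nabla h_i(x)^Te=O(\|e\|^2)$. By linear independence there is a vector $\bar d=-e+O(\|e\|^2)$ at which the linearizations of all these constraints vanish. For small $\|e\|$ it is feasible for (1.2). Put $p=d-\bar d$. Optimality gives $(g+Bd)^Tp\le0$. Also $\lambda_*^TA^Tp=\lambda_*^T(h+A^Td)\le0$. Adding these inequalities,

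$$
(\nabla_x\ell(x,\lambda_*)+Bd)^Tp\le0,\qquad\text{where }\ \nabla_x\ell(x,\lambda_*)=Ge+O(\|e\|^2). \tag{4.5}
$$

If $\|d\|\ge\|e\|$, then (4.5) yields $q\|d\|^2\le C(1+\beta)\|e\|\|d\|$. So in all cases $\|d\|\le C(1+(1+\beta)/q)\|e\|$. Multiplying by $1+\beta$ and using (3.5) proves (4.1).

Now let $\omega$ be small as well. Constraints that are inactive at $x_*$ are then inactive in (1.2). Hence $\lambda^{QP}_+-\lambda_*$ is supported on the active set at $x_*$, and

$$
A(\lambda^{QP}_+-\lambda_*)=-Bd-\nabla_x\ell(x,\lambda_*).
$$

With $\hat\omega\le\Gamma$, linear independence gives (4.2). The inequalities in $S$ therefore have positive QP multipliers, so $h_S+A_S^Td=0$. This implies (4.3).

It also implies $A_S(x)^Tp=0$. Thus $\|A_S(x_*)^Tp\|\le C\|e\|\|p\|$, and $e^TGp=e^THp+O(\|e\|^2\|p\|)$. Substituting in (4.5),

$$
\big(H(e+d)+(B-H)d\big)^Tp\le C\|e\|^2\|p\|.
$$

Since $e+d=p+O(\|e\|^2)$ and $H$ is positive definite, (4.4) follows. □

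The next lemma adapts Theorems 3.1 and 3.2 of [5]. It needs no assumption on the multipliers. A poor multiplier makes $\omega_k$ large, and this raises the floor $m_k$.

**Lemma 4.2** *Let $\xi_k=\|e_k\|+\omega_k+\epsilon_k$.*

*(a) If $\hat\omega$ is small enough, there is a constant $\bar\zeta>0$ such that $\zeta_k\le\bar\zeta$ whenever $\|e_k\|\le\hat\omega$.*

*(b) For each $\gamma>0$ there is $t_\gamma>0$ such that $\zeta_k\le\gamma$ whenever $\xi_k\le t_\gamma$ and $t_k\le t_\gamma$.*

*(c) If $\xi_k$ is small enough, the last entry in (2.3) is inactive and $y_k=y_k^\ell+\rho_k\hat A_k\hat A_k^Ts_k$.*

**Proof:** For small $\xi$, (4.2) gives $\|y^\ell-Gs\|\le C\xi\|s\|$. The weights in $\hat A$ are bounded away from zero on $S$ and are $O(\xi)$ elsewhere. Hence

$$
\|y^\ell-Hs\|\le C(\xi+t)\|s\|,\qquad c\,t\|s\|\le\|\hat A^Ts\|\le C(\xi+t)\|s\|.
$$

Also $m\le\xi$. So there is $\hat t>0$ such that, when $\xi,t\le\hat t$, we have $s^Ty^\ell\ge\frac12s^THs$, and this number exceeds the other two entries in (2.3). Then $y=y^\ell$ and $\zeta\le C$. Part (b) now follows from Lemma 3.3.

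Choose $\hat\xi>0$ smaller than $\min\{1,\hat t,c\hat t,\nu c^2\hat t^2\}$. If $\xi\le\hat\xi$ and $t>\hat t$, then $u=\hat A\hat A^Ts$ and

$$
y^Ts\ge\nu c^2\hat t^2\|s\|^2>m\|s\|^2.
$$

By (3.6), $\|y\|\le C\|s\|$. This proves (c) and shows that $\zeta\le C$ whenever $\xi\le\hat\xi$.

Finally take $\hat\omega\le\hat\xi/2$. If $\|e\|\le\hat\omega$ but $\xi>\hat\xi$, then $m\ge\nu\hat\xi/2$, and (3.5) bounds $\zeta$. □

We fix $\hat\omega$ as in these two lemmas. In [19] and [5], nearly tangential steps improve the matrix, while the other steps benefit from the quadratic decrease of the constraints. A shortened step produces no such decrease. We compensate by measuring its progress in units of $\Delta$, using

$$
V(x,B,\Delta)=\psi(B)+\frac{a\|x-x_*\|+bN(x)}{\Delta}+a\log r(x).
$$

Note that $V\ge a\log\|x-x_*\|$ when $a,b>0$. Let

$$
D_k=V(x_{k+1},B_{k+1},\Delta_k)-V(x_k,B_k,\Delta_k).
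$$

**Lemma 4.3** *For each $R\ge1$ there are constants $a,b>0$ and $\bar\epsilon\in(0,\hat\omega]$ such that $D_k\le-a/4$ whenever $\|e_k\|\le\bar\epsilon$ and $\epsilon_k\le\bar\epsilon$. If in addition $\|e_k\|\le\bar\epsilon\Delta_k$, then $D_k\le-aR$.*

**Proof:** By (3.4), $D=P+Q$, where

$$
P=-\eta+a\left(\frac{\|e_+\|-\|e\|}{\Delta}+\log\frac{r_+}{r}\right),\qquad Q=\zeta+b\,\frac{N_+-N}{\Delta}.
$$

We choose constants in the order $\bar\eta$, $a$, $\bar t$, $b$, $M$, $\bar\epsilon$. Each requirement below that $\|e\|$ be small is a restriction on $\bar\epsilon$.

*The term $P$.* We first claim that

$$
\frac{\|e_+\|-\|e\|}{\Delta}+\log\frac{r_+}{r}\le C_1(1+\eta). \tag{4.6}
$$

The first term is at most one. If $\omega\le\hat\omega$, then (4.3) and (4.1) give

$$
r_+\le r+C\|s\|\le(1+C\exp(3\eta))\,r.
$$

If $\omega>\hat\omega$, then (4.1) gives $r\ge\|e\|\ge c\exp(-3\eta)$, while $r_+\le\max_Xr$. This proves (4.6).

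Let $\theta=\frac12\exp(-R-1)$. By (4.1), (4.4) and Lemma 3.3, there is $\bar\eta\in(0,1]$ such that

$$
\|e+d\|\le\theta\|e\|\quad\text{if }\eta\le\bar\eta\text{ and }\|e\|\text{ is small}.
$$

Choose $a>0$ so that $a(C_1(1+\eta)+R+1)\le\eta/2$ for all $\eta\ge\bar\eta$. Then

$$
P\le-\eta/2-a(R+1)\quad\text{if }\eta>\bar\eta. \tag{4.7}
$$

Suppose $\eta\le\bar\eta$. If $\tau=1$, then $\|e_+\|\le\theta\|e\|$, and (4.3) gives $r_+\le\theta\|e\|+C\|e\|^{4/3}\le2\theta r$. Thus $P\le-a(R+1)$. If $\tau<1$, then $\|s\|=\Delta$. Since $\|d\|\le(1+\theta)\|e\|$ and $\theta\le1/3$,

$$
\|e_+\|\le\|e\|-\tau(1-\theta)\|e\|\le\|e\|-\tfrac12\|s\|.
$$

By (4.3), $r_+\le r-\frac12\|s\|+C\|s\|^{4/3}\le r$, so $P\le-a/2$. Together with (4.7) this shows that

$$
P\le-a/2\ \text{ always},\qquad P\le-a(R+1)\ \text{ if }\tau=1. \tag{4.8}
$$

*The term $Q$.* Let $\bar t$ be the number $t_\gamma$ of Lemma 4.2 for $\gamma=a/8$, and put $b=\bar\zeta/\bar t$. If $C_2$ is a Lipschitz constant for $N$ on $X$, then $Q\le\bar\zeta+bC_2$. Let $M=\max\{\bar\eta,2(\bar\zeta+bC_2)\}$. For $\eta>M$, (4.7) gives $D\le-a(R+1)$, and both assertions hold.

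For $\eta\le M$, (4.1) gives $\omega\le C\exp(3M)\|e\|$. With $\bar\epsilon$ small we therefore have $\omega\le\hat\omega$ and $\xi\le\bar t$. By (4.3) and $\|s\|\le\Delta$,

$$
Q\le\zeta-\frac{bt\|s\|}{\Delta}+bC\|s\|\le\zeta-\frac{bt\|s\|}{\Delta}+\frac a8 .
$$

**Case 1:** $t\le\bar t$. Then $\zeta\le a/8$, so $D\le P+a/4$.

**Case 2:** $t>\bar t$ and $\tau<1$. Then $\|s\|=\Delta$ and $bt\ge\bar\zeta$, so $D\le P+a/8$.

**Case 3:** $t>\bar t$ and $\tau=1$. By (4.4) and (3.5), $\|e\|\le C(1+M)\|d\|$ for small $\|e\|$. By (4.3), $r\ge(\bar t\|d\|)^{2/3}$ and $r_+\le\|e\|+C\|d\|$. Hence

$$
r_+/r\le C(1+M)\,\bar t^{\,-2/3}\|d\|^{1/3},
$$

which tends to zero with $\bar\epsilon$. For small $\bar\epsilon$ we get $D\le a+a\log(r_+/r)+\bar\zeta+a/8\le-aR$.

In view of (4.8), all three cases give $D\le-a/4$, and they give $D\le-aR$ when $\tau=1$. Finally, if $\eta\le M$ and $\|e\|\le\bar\epsilon\min\{1,\Delta\}$ with $\bar\epsilon$ small, then (4.1) gives $\|d\|\le\min\{1,\Delta\}$. Thus $\tau=1$, and the second assertion follows. □

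**Proof of Theorem 4.1:** Take $a$, $b$ and $\bar\epsilon$ from Lemma 4.3 with $R=1$, and write $V_k=V(x_k,B_k,\Delta_k)$. Since $X$ is compact, (2.5) gives

$$
V_{k+1}-V_k=D_k+o(1).
$$

So $V_{k+1}\le V_k-a/8$ for large $k$. As $V_k\ge a\log\|e_k\|$, the errors tend to zero R-linearly. By (2.5), $1/\Delta_k=o(k)$, and therefore $\|e_k\|/\Delta_k\to0$.

Now apply the lemma with an arbitrary $R$ and the corresponding $V$. Its second assertion holds for all large $k$, so

$$
\limsup_{k\to\infty}\frac1k\log\|e_k\|\le-R.
$$

Hence $\|e_k\|^{1/k}\to0$.

By (3.4) and Lemma 4.2(a), $\eta_k\le\psi(B_k)+\zeta_k=O(k)$. Then (4.1) gives $\omega_k^{1/k}\to0$. In particular $\tau_k=1$ for large $k$. The remaining assertions follow from Lemma 4.1 and Lemma 4.2(c). □

**Corollary 4.1** *Under the conditions of Theorem 4.1, let $\hat A_*=\lim\hat A_k$. If $G-\nu\hat A_*\hat A_*^T$ is positive definite, then $x_k\to x_*$ Q-superlinearly.*

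**Proof:** We may take $H=G$. For large $k$ we have $y_k=y_k^\ell$, and so $\|y_k-Hs_k\|\le C(\|e_k\|+\omega_k)\|s_k\|$. The function $\eta(s,w)$ is smooth near $w=Hs$ and vanishes there, so $\sum\zeta_k<\infty$. By (3.4), $\eta_k\to0$. Lemma 3.3, (4.1) and (4.4) now give $\|e_{k+1}\|=o(\|e_k\|)$. □

## 5 Global Convergence

### 5.1 The Standard Schedule

We now prove the main result.

**Theorem 5.1** *Assume A1–A2. Let Algorithm 2.1 use the schedule (2.4), with any $\bar\Delta>0$ and any positive definite $B_0$, and suppose that the iterates lie in $X$. Then:*

*(a) $v(x_k)=O(\Delta_k)$, and $f(x_k)$ converges.*

*(b) For every $\gamma>0$, the set of $k$ with $\mathcal E_k>k^{-1/2+\gamma}$ has density zero. Some limit point of $\{x_k\}$ is a KKT point.*

*(c) If a limit point $x_*$ is a strict local minimizer, then $x_k\to x_*$. If it is a regular minimizer, then all conclusions of Theorem 4.1 hold. In particular, the iterates and the QP multipliers converge R-superlinearly, and $\tau_k=1$ for all large $k$.*

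**Proof:** In this proof $H$ is the identity matrix, and constants may depend on $B_0$ and $\bar\Delta$. Since $m_k\ge\nu\epsilon_k$, (3.5) gives $\zeta_k\le C\sqrt{\log(k+3)}$. For $K\ge2$ let $J_K=\{K,\dots,2K-1\}$. Summing (3.4) from $0$ to $2K-1$ gives

$$
\sum_{k\in J_K}\eta_k\le CK\sqrt{\log K}. \tag{5.1}
$$

Call $k\in J_K$ *good* if $\eta_k\le(\log K)^{3/4}$. By (5.1), all but $o(K)$ indices in $J_K$ are good.

From (3.2) we have $\frac12q_k\|d_k\|^2\le C\|d_k\|+C(1+\chi_k)$, and so $\|d_k\|\le\max\{1,C(1+\chi_k)/q_k\}$. By (3.5), uniformly over good indices,

$$
\beta_k,\ 1/q_k,\ \|d_k\|\le K^{o(1)},\qquad\tau_k\ge K^{-1/2-o(1)}. \tag{5.2}
$$

In particular $\sum_{k\in J_K}\tau_k\ge K^{1/3}$ for large $K$.

*Feasibility.* For $k\ge K$, (3.3) gives

$$
v_{k+1}-L\Delta_K\le(1-\tau_k)(v_k-L\Delta_K).
$$

Therefore $v_k\le L\Delta_K+C\exp(-K^{1/3})$ for all $k\ge2K$. Taking $K=\lfloor k/2\rfloor$, we obtain $v_k\le C\Delta_k$.

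*Objective values.* Let $\phi=f+C_0v$. Taylor's theorem, (3.2) and (3.3) give

$$
\phi_{k+1}-\phi_k\le-\tfrac12q_k\tau_k\|d_k\|^2+C_0\tau_kv_k^2\chi_k+C\|s_k\|^2.
$$

By (3.1), $\tau_kv_k\le C\|s_k\|\le C\Delta_k$. Using this, the bound $v_k\le C\Delta_k$, and (3.5), we get

$$
\phi_{k+1}-\phi_k\le-\tfrac12q_k\tau_k\|d_k\|^2+C\Delta_k^2(1+\eta_k). \tag{5.3}
$$

By (2.4) and (5.1), the sum of the last term over $J_K$ is at most $C(\log K)^{-3/2}$. These bounds are summable over $K=2,4,8,\dots$. Since $\phi$ is bounded on $X$, it follows that $\phi_k$ converges and

$$
\sum_kq_k\tau_k\|d_k\|^2<\infty. \tag{5.4}
$$

As $v_k\to0$, part (a) is proved.

*Optimality.* By (5.4), all but $O(K/\log K)$ indices in $J_K$ satisfy $q_k\tau_k\|d_k\|^2\le(\log K)/K$. For those that are also good, (5.2) gives

$$
\min\{\|d_k\|^2,\ \Delta_k\|d_k\|,\ \Delta_k\}=\tau_k\|d_k\|^2\le K^{-1+o(1)}.
$$

On $J_K$ we have $\Delta_k=K^{-1/2+o(1)}$. For large $K$ the minimum is therefore not the third entry, and $\|d_k\|\le K^{-1/2+o(1)}$. By (5.2) and (3.1), the same bound holds for $\omega_k$ and $\mathcal E_k$.

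So only $o(K)$ indices in $J_K$ have $\mathcal E_k>k^{-1/2+\gamma}$, which proves the density statement. Along a subsequence with $\omega_k\to0$ the QP multipliers are bounded and $\mathcal E_k\to0$. Every limit point of that subsequence is a KKT point. This proves (b).

*Convergence.* By (a), all limit points are feasible and have the same objective value. A strict local minimizer $x_*$ among them is therefore an isolated limit point. If $x_k$ did not converge to $x_*$, then, because $s_k\to0$, the iterates would visit every sufficiently small annulus $\{\varrho\le\|x-x_*\|\le2\varrho\}$ infinitely often. This would produce other limit points arbitrarily near $x_*$. Hence $x_k\to x_*$. If $x_*$ is regular, Theorem 4.1 applies. □

### 5.2 A Constant Bound

If $X$ contains only one KKT point, the bound need not shrink at all. The errors $\Delta_k^2$ are then no longer summable, so a different argument is needed.

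**Theorem 5.2** *Assume A1–A2, and let the only KKT point in $X$ be a regular minimizer $x_*$. Define $\psi$ as in Section 4. There are constants $\delta\in(0,1]$ and $c,C>0$, independent of $x_0$ and $B_0$, with the following property. If Algorithm 2.1 uses the constant schedule with $\Delta\le\delta$ and its iterates lie in $X$, then*

$$
\|x_k-x_*\|\le\exp\big(C(\psi(B_0)+1/\Delta)-ck\big)\quad\text{for all }k, \tag{5.5}
$$

*and all conclusions of Theorem 4.1 hold.*

**Proof:** Take $V$, $a$, $b$ and $\bar\epsilon$ from Lemma 4.3 with $R=1$. Let $X'=\{x\in X:\|x-x_*\|\ge\bar\epsilon\}$. By Lemma 3.1, $\omega_k\ge\omega'>0$ when $x_k\in X'$. By (3.5) and Lemma 4.2(a), there is then a constant $Z\ge1$ with $\zeta_k\le Z-1$ at every iteration. On $X'$ we also have $r\ge\bar\epsilon$. Consequently, for a constant $C_3>0$,

$$
V_{k+1}-V_k\le\begin{cases}-a/4,&x_k\notin X',\\ C_3,&x_k\in X'.\end{cases} \tag{5.6}
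$$

Put $\kappa=4(Z+1)/a$ and $T=\kappa C_3+1$. We shall choose $\sigma$, $w$ and $\delta$ so that the nonnegative function

$$
W(x,B)=\psi(B)+\frac\sigma\Delta\,\phi(x),\qquad \phi=f-\min_Xf+wv,
$$

satisfies

$$
W_{k+1}-W_k\le\begin{cases}Z,&x_k\notin X',\\ -T,&x_k\in X'.\end{cases} \tag{5.7}
$$

Let $M_0=T+Z$. If $x\in X'$ and $\eta\le M_0$, then (3.5) and $\omega\ge\omega'$ give $q\ge q'>0$ and $\|d\|\ge d'$, for constants $q'$ and $d'\in(0,1]$. For $\Delta\le d'$ it follows that $\tau\|d\|^2\ge d'\Delta$. Set

$$
\sigma=\frac{2M_0}{q'd'},\qquad M=M_0+\sigma C_f,
$$

where $C_f$ is a Lipschitz constant for $f$ on $X$. Note that $M$ does not depend on $w$.

By (3.5) we can now choose $w>0$ so that $w\ge C_0(1+v\chi)$ whenever $\eta\le M$. Then (3.2) and (3.3) give, for a constant $C_4$ depending on $w$,

$$
\phi_+-\phi\le\begin{cases}-\frac12q\tau\|d\|^2+C_4\Delta^2,&\eta\le M,\\ C_f\Delta+C_4\Delta^2,&\eta>M.\end{cases}
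$$

Let $\delta=\min\{d',1/(\sigma C_4)\}$. If $\eta>M$, then (3.4) gives

$$
W_+-W\le Z-\eta+\sigma C_f\le-T.
$$

If $\eta\le M$, it gives

$$
W_+-W\le Z-\eta-\frac{\sigma q\tau\|d\|^2}{2\Delta}\le Z.
$$

When $x\in X'$, one of the two subtracted terms is at least $M_0$: the first if $\eta>M_0$, and the second otherwise. This proves (5.7).

By (5.6) and (5.7), $W+\kappa V$ decreases by at least one at every iteration. Its initial value is at most $C(\psi(B_0)+1/\Delta)$, and its value at iteration $k$ is at least $\kappa a\log\|e_k\|$. This proves (5.5), and Theorem 4.1 applies. □

For convex programs no hypothesis on the iterates remains.

**Corollary 5.1** *Assume A1. Let $f$ and the inequality constraints be convex, and let the equality constraints be affine with independent gradients. Suppose that the feasible set is bounded and contains a point $\hat x$ with $h_I(\hat x)<0$. For each $\bar v>0$ there is $\delta>0$ such that, for all $x_0$ with $v(x_0)\le\bar v$, all positive definite $B_0$, and all $\Delta_0\le\delta$:*

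*(a) with the standard schedule, the iterates are bounded and every limit point is a solution;*

*(b) if a solution is a regular minimizer, the iterates converge to it R-superlinearly with either schedule.*

**Proof:** The function $v$ is convex and has a nonempty bounded level set, so $X=\{v\le\bar v\}$ is compact. Assumption A2 holds with $p=\hat x-x$, and Lemma 3.2(b) keeps the iterates in $X$. KKT points are global solutions, so (a) follows from Theorem 5.1(a) and (b). A regular minimizer is the only solution, so (b) follows from Theorems 5.1(c) and 5.2. □

**A Corollary for the Full Step Method.** Consider Algorithm 2.1 with (2.1) replaced by $\tau_k=1$.

**Corollary 5.2** *Let $X$, $x_*$ and $\delta$ be as in Theorem 5.2. A run of the full step method with $\epsilon_k=0$ that stays in $X$ either converges to $x_*$ R-superlinearly or takes infinitely many steps longer than $\delta$.*

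**Proof:** If $\|d_k\|\le\delta\le1$ for all large $k$, the tail of the run is a run of Algorithm 2.1 with $\Delta=\delta$. Theorem 5.2 applies to this tail whatever its initial matrix. □

The second alternative can occur, so the restriction on $\Delta$ in Theorem 5.2 cannot be dropped. This follows from the known four-cycles of the secant method; see [12]. Take $n=1$, no constraints, and $\alpha=2+\sqrt5$. Let $g$ be smooth and odd, with $g'>0$, $g(1)=\alpha+1$ and $g(\alpha)=2\alpha$. Starting from $x_0=1$ and $B_0=1$, the full step method cycles through $1,-\alpha,-1,\alpha$, because $\alpha^2=4\alpha+1$. Algorithm 2.1 does the same with any constant bound $\Delta\ge(\alpha+1)^2$.

## 6 Concluding Remarks

For runs that stay in a compact set where the linearized constraints are regular, a prescribed step bound can take the place of the merit function in BFGS SQP. There are no penalty weights to choose, full steps are eventually taken near a regular minimizer, and no bounds on the Hessian approximations are assumed.

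The bound also need not disturb a successful local iteration. Suppose that the full step method, with $\epsilon_k$ as in (2.4), converges to a regular minimizer. Theorem 4.1, applied to the tail of the run with $\Delta_k=1$, shows that its steps decrease R-superlinearly. Algorithm 2.1 therefore generates exactly the same iterates for all sufficiently large $\bar\Delta$.

The results have limits. On a nonconvex problem we do not show that every limit point is a KKT point, or that saddle points are avoided. Outside the setting of Corollary 4.1, the rate established is R-superlinear and not Q-superlinear. Inconsistent linearizations are excluded by A2. We have made no numerical experiments, and the practical choice of $\bar\Delta$ remains to be studied.
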